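# Analysis of the Global Phase in Oscillator Neural Networks Replaying Sparsely Coded Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequence generator of Nomura and Aoyagi, in which $N$ oscillator neurons store a cycle of $P=\alpha N$ random phase patterns with activity level $a$. We ask whether the network, started at a stored pattern, returns to it with the same global phase. We treat the sparse regime in which $\alpha$ is bounded below, $a\ge N^{-1/4}$, and $a\alpha\ln N$ is less than a small constant. It is proved that, with high probability, exactly the right neurons fire at all times. Nevertheless, over one cycle the global phase follows, in the sense of finite-dimensional distributions, a Brownian bridge of amplitude $\alpha/\sqrt2$, independently of $a$. If also $a\alpha\ln^2N\to0$, the convergence holds in the uniform norm, and the cycle fails to close by an asymptotically Gaussian angle of variance $a\alpha^3/2$. When a fixed number $K\ge2$ of equally long cycles is stored, each slips by an angle of order $\alpha$, and these angles cancel to leading order. The results extend to synaptic dilution at any fixed ratio.

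## 1. Introduction

If information is carried by the timing of spikes, a network that replays a long sequence has two tasks. It must reproduce each pattern, and it must stay in time with the rhythm against which the spikes are read. Oscillator networks [1] are a convenient setting for separating these tasks. Their dynamics is invariant under a common shift of all phases, so the amplitude of the overlap measures the quality of recall, while the phase of the overlap feels no restoring force.

Aoyagi and Nomura [2,3] introduced a firing threshold into such networks and found numerically that the storage capacity grows like $1/(a|\ln a|)$ at low activity $a$. In [3] they also constructed a generator of cyclic sequences, whose capacity likewise diverges. Frady and Sommer [4] later related thresholded phasor networks to spiking neurons. For binary neurons, sequence retrieval has been solved by generating functionals [5,6], recently also with many-body synapses [7]. These theories take $N\to\infty$ at a fixed number of steps. The closest works on a collective phase that we know are [8], where a phase lag in the couplings shifts the frequency of an oscillator memory, and [9], where dynamical noise makes the phase of a low-dimensional memory cycle diffuse.

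The model of [3] has neither a lag nor dynamical noise, and its analysis treats the phase of the overlap as constant. In our regime this is harmless over a bounded number of steps. However, one cycle lasts $\alpha N$ steps, and during this time the crosstalk can accumulate. To our knowledge, it has not been asked what happens to the phase over a whole cycle.

In this paper we answer this question rigorously when $\alpha$ is bounded below, $a\ge N^{-1/4}$ and $a\alpha\ln N$ is small. The phase wanders by an amount of order $\alpha$, but an exact cancellation in the Hebb rule brings it back at the end of the cycle. Under the further condition $a\alpha\ln^2N\to0$, we determine the smaller angle that survives this cancellation. No Gaussian or independence assumption is made about the crosstalk.

In the next section, we show that the sequence is retrieved, expand the increment of the phase, and derive the limit laws (Theorems 1 and 2). The storage of several sequences and the influence of dilution are treated in Secs. 3 and 4.

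## 2. Theory of the Global Phase

### 2.1 Sequence Generator

The patterns are $\xi_i^\mu=A_i^\mu e^{\mathrm i\theta_i^\mu}$, with $1\le i\le N$ and $\mu\in\mathbb Z_P$. The $A_i^\mu$ are Bernoulli variables of mean $a$, the $\theta_i^\mu$ are uniform on the circle, and all are independent. For a fixed threshold $0<H<1$, the dynamics is

$$W_i(t+1)=\Theta(|h_i(t)|-H)\frac{h_i(t)}{|h_i(t)|},\qquad h(t)=\frac{ZW(t)}{aN},\qquad Z_{ij}=g_{ij}\sum_\mu\xi_i^{\mu+1}\bar\xi_j^\mu,\tag{1}$$

where $\Theta$ is the step function. The fully connected network has $g_{ij}=1-\delta_{ij}$. In preparation for Sec. 4, we allow any deterministic matrix satisfying

$$g_{ij}\in\{0,1/c\},\quad g_{ii}=0,\quad \|g-\mathbf1\mathbf1^T\|\le C_0\sqrt N,\quad \max_i\Big|\sum_jg_{ij}-N\Big|\le C_0\sqrt{N\ln N},\tag{2}$$

with $0<c\le1$ and $C_0$ fixed. Full connection corresponds to $c=1$.

We start from $W(0)=\xi^0$. The overlap with the current target is

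$$M(t)=\frac1{aN}\sum_j\bar\xi_j^tW_j(t)=|M(t)|e^{\mathrm i\varphi(t)}.$$

The *global phase* $\varphi(t)$ is real, with $\varphi(0)=0$ and increments in $(-\pi,\pi]$.

The parameters $a$ and $\alpha=P/N$ may depend on $N$. Throughout, we assume

$$\alpha\ge\alpha_0,\qquad a\ge N^{-1/4},\qquad a\alpha\ln N\le\eta_0^2.\tag{A}$$

Here $\alpha_0>0$ is arbitrary, and $\eta_0\in(0,1]$ is a small constant depending on $H,\alpha_0,c,C_0$. Where stated, we also assume

$$a\alpha\ln^2N\to0.\tag{B}$$

For $a=N^{-\kappa}$ with $0<\kappa\le1/4$, condition (A) allows loads up to a constant multiple of $1/(a|\ln a|)$.

Let us put

$$k=aN,\qquad d=a^2P,\qquad \epsilon^2=a\alpha=d/k,\qquad \eta=\epsilon\sqrt{\ln N},\qquad L=\big\lceil\ln N/\sqrt{\ln\ln N}\,\big\rceil.$$

The constants denoted by $C$ or hidden in $\lesssim$ depend only on $\alpha_0,c,C_0$, and $N$ is large. From (A), we have $\epsilon\to0$, $L\epsilon^2\to0$ and

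$$\frac{\sqrt N}{k}\le a\lesssim\epsilon^2,\qquad \sqrt N\le ak\lesssim d,\qquad P\le N^{5/4},\qquad \frac{\epsilon^2P}{k}=\alpha^2.\tag{3}$$

Also, $(C\epsilon)^L$ decays faster than every power of $N$. Unmarked norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the componentwise product.

### 2.2 Signal and Noise

Let $S_t=\{i:A_i^t=1\}$ and $n_t=|S_t|$. We call the supports *typical* if, for all $i,j$ and $s\ne t$,

$$\begin{gathered}|n_t-k|\le k\epsilon^2,\qquad \Big|\sum_{l\in S_t}g_{il}-k\Big|\le k\epsilon^2,\\ |S_t\cap S_s|\le2ak,\qquad \#\{r:i\in S_{r+1},\,j\in S_r\}\le2d.\end{gathered}\tag{4}$$

By the Chernoff bound this has probability tending to one, since $k\epsilon^4\gtrsim N^{1/4}$. For the last condition with $i=j$, we first divide the indices $r$ into three nearly equal classes containing no neighbours.

Until the end of Sec. 2.4, we fix typical supports and take probabilities over the phases alone.

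Let $D_t:\mathbb C^{S_t}\to\mathbb C^N$ be the isometry $(D_tq)_j=\xi_j^tq_j$, and let $Z^{(t)}$ be $Z$ without the term $\mu=t$. We define the $S_{t+1}\times S_t$ matrices

$$X_t=\frac1kD_{t+1}^*Z^{(t)}D_t,\qquad J_t=(g_{ij}-1),\qquad B_t=\frac{kX_t+J_t}{n_t}.$$

The coupling then separates into signal and noise as

$$D_{t+1}^*ZD_t=\mathbf1\mathbf1^T+n_tB_t.\tag{5}$$

We also need the forward and backward crosstalk,

$$x(t)=X_{t-1}\mathbf1,\qquad y(t)=X_t^*\mathbf1,$$

both of which lie in $\mathbb C^{S_t}$.

**Lemma 1.** *On an event $\Omega_1$ of probability at least $1-e^{-N^{1/3}}$, the following hold for all $i$ and $t$:*

$$\begin{aligned}\sum_{s\ne t:\ i\in S_{s+1}}|(\xi^s)^*q|^2&\lesssim d\|q\|^2&&\text{for all }q\text{ supported in }S_t,\\ \sum_{s:\ i\in S_{s+1}}|(\xi^s)^*q|^2&\lesssim k\|q\|^2&&\text{for all }q.\end{aligned}\tag{6}$$

*The same holds for the sequence read in reverse order, and*

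$$\|X_t\|\lesssim\epsilon,\qquad |\mathbf1^TX_t\mathbf1|\lesssim k\epsilon^2,\qquad \|B_t-X_t\|\lesssim\epsilon^2.\tag{7}$$

*Proof.* We use the following bound of Bandeira and van Handel [10, Sec. 3.4]. Let a real symmetric $n\times n$ matrix have independent, symmetrically distributed entries on and above the diagonal, bounded by 1. If the variances in every row sum to at most $\sigma^2$, then its norm exceeds $3\sigma+u$ with probability at most $ne^{-u^2/C}$.

The two inequalities (6) bound the squared norms of submatrices of $(\xi_j^s)$. By (4), their rows and columns have $O(d)$ and $O(k)$ nonzero entries, respectively. We apply the quoted bound, with $u=\sqrt d$, to the symmetric dilations of their real and imaginary parts.

For (7), consider the block $S_{t+1}\times S_t$ of $Z^{(t)}$. The terms $s=t\pm1$ have Frobenius norm $\lesssim ak\lesssim d$. Divide the remaining indices into three classes containing no neighbours. For one class, condition on all patterns except the $\xi^{s+1}$ with $s$ in the class. For unit vectors $p,q$ supported in $S_{t+1},S_t$, this class contributes

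$$\sum_s\sum_i\bar p_i\,\xi_i^{s+1}\,(\xi^s)^*(g_{i\cdot}\circ q)$$

to $p^*Z^{(t)}q$. This is a weighted sum of independent phases. Its squared coefficients sum to $O(d)$ whenever (6), restricted to the class, holds, and that event is determined by the conditioning. Hoeffding's inequality gives the tail $4e^{-u^2/Cd}$.

Taking $u=C\sqrt{dk}=Ck\epsilon$ and $1/4$-nets of size $e^{O(k)}$ proves the first bound in (7). Taking $u=d$, $p\propto\xi^{t+1}$ and $q\propto\xi^t$ proves the second. The third follows from (2)–(4). ∎

### 2.3 Retrieval State

We first introduce a smooth dynamics, and then show that (1) coincides with it. Fix a smooth function $\psi:\mathbb C\to[-\pi/6,\pi/6]$ such that $\psi(\bar z)=-\psi(z)$, $\psi(z)=\arg(1+z)$ for $|z|\le1/4$, and $\psi(z)=0$ for $|z|\ge1/2$. For $z\in\mathbb C^{S_t}$, put

$$\rho(z)=\frac1{n_t}\sum_je^{\mathrm i\psi(z_j)},\qquad v(z)_j=\frac{e^{\mathrm i\psi(z_j)}}{\rho(z)},\qquad \Delta(z)=\arg\rho(z).$$

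Note that $\mathbf1^Tv=n_t$. Since $\operatorname{Re}\rho\ge\sqrt3/2$, we have $\|v\|_\infty\le2$. Moreover, $v$ and $\sqrt k\,\Delta$ are $C$-Lipschitz functions of the vector $(\psi(z_j))_j$, and hence of $z$.

A *run* is a solution of

$$z(t+1)=B_tv_t,\qquad v_t=v(z(t)),\tag{8}$$

that starts from $z=0$ at some time. On $\Omega_1$, every step of (8) contracts distances by a factor $C\epsilon$. By (7) and Taylor's formula, every run satisfies

$$\|z(t)\|+\|v_t-\mathbf1\|\lesssim\epsilon\sqrt k,\qquad \|z(t+1)-x(t+1)\|\lesssim\epsilon^2\sqrt k,\qquad |\rho(z(t))-1|\lesssim\epsilon^2.\tag{9}$$

To control single neurons we use a leave-one-out comparison, as Zhong and Boumal [11] did for phase synchronization.

**Lemma 2.** *On an event $\Omega_2\subset\Omega_1$ of probability at least $1-N^{-100}$, all components of*

$$k^{-1}Z^{(t)}D_tv_t,\qquad z(t),\qquad v_t-\mathbf1,\qquad x(t),\qquad y(t)$$

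*are $O(\eta)$, for all runs and all times. In addition, $\mathbb E|x_i(t)|^4+\mathbb E|y_i(t)|^4\lesssim\epsilon^4$.*

*Proof.* Fix a run and a neuron $i$. Let $v'_t$ be obtained by setting row $i$ and column $i$, where present, to zero in every $B_r$. It is independent of the phases of neuron $i$. Because $\psi$ is bounded, on $\Omega_1$ we have

$$\|v_{t+1}-v'_{t+1}\|\le C+C\epsilon\,(\|v_t-v'_t\|+2).$$

Thus $\|v_t-v_t'\|\lesssim1$. By Hoeffding's inequality and (4), all entries of $Z^{(t)}$ are $O(\sqrt{d\ln N})$ outside an event of probability $N^{-200}$. Replacing $v_t$ by $v'_t$ therefore changes component $i$ of $k^{-1}Z^{(t)}D_tv_t$ by $O(\eta)$.

After this replacement, and given the other neurons, that component is a weighted sum of the independent phases $\xi_i^{s+1}$. By (6), the squared coefficients sum to $O(\epsilon^2)$ except with probability $e^{-N^{1/3}}$. Hoeffding's inequality bounds the component by $C\eta$, with failure probability $N^{-200}$.

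The case $v_t=\mathbf1$ gives the bound on $x$, and the same Gaussian tail gives its fourth moment. Reversing the sequence gives both statements for $y$. From (4) and (9), $\|J_tv_t\|_\infty/n_t\lesssim\epsilon$, and this yields the bounds on $z$ and $v_t-\mathbf1$.

Finally, we take a union bound over all neurons, the $P$ starting times, and lengths at most $L$. By contraction, a longer run is within $(C\epsilon)^L\sqrt k$ of a run of length $L$. ∎

Now choose $\eta_0$ so small that the bounds in Lemma 2 are below $\frac12\min(H,1-H,\frac14)$. Work on $\Omega_2$, and consider the run started at time 0. Suppose that

$$W(t)=\frac k{n_t}M(t)D_tv_t,\qquad |M(t)|=1+O(\epsilon^2),\tag{10}$$

as is the case at $t=0$. By (5), $D_{t+1}^*h(t)=M(t)(\mathbf1+z(t+1))$, so all neurons in $S_{t+1}$ fire. Outside $S_{t+1}$, the field equals $M(t)Z^{(t)}D_tv_t/n_t$, and it is below threshold. Hence

$$W_j(t+1)=e^{\mathrm i\varphi(t)}\xi_j^{t+1}e^{\mathrm i\psi(z_j(t+1))},\qquad M(t+1)=e^{\mathrm i\varphi(t)}\frac{n_{t+1}}k\rho(z(t+1)).$$

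This proves (10) at time $t+1$, and shows that

$$\varphi(t)-\varphi(t-1)=\Delta(z(t)).\tag{11}$$

Since (8) is periodic and contracting, $z(t)$ approaches a $P$-periodic solution exponentially fast. Let $\gamma$ be the sum of $\Delta$ over one period of that solution. We have obtained the following result.

**Theorem 1.** *Under (A), with probability tending to one, the set of firing neurons is exactly $S_t$ at every time $t\ge0$, and*

$$\max_i|W_i(t)-e^{\mathrm i\varphi(t)}\xi_i^t|\lesssim\sqrt{a\alpha\ln N},\qquad \big||M(t)|-1\big|\lesssim a\alpha.$$

*Moreover, $\varphi(t+P)-\varphi(t)\to\gamma$ and $W(t+P)-e^{\mathrm i\gamma}W(t)\to0$ as $t\to\infty$.*

We call $\gamma$ the *slip* per cycle.

### 2.4 Expansion of the Phase Increment

Let $\Delta_t$ be the value of $\Delta(z(t))$ for the run started at time $t-L$. It is a smooth function of the phases. By (11) and contraction, on $\Omega_2$ we have

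$$\max_{n\le P}\Big|\varphi(n)-\sum_{t=1}^n\Delta_t\Big|\lesssim\epsilon^2,\qquad \Big|\gamma-\sum_{t=1}^P\Delta_t\Big|\le N^{-10}.\tag{12}$$

We separate the terms of first and second order by writing $\Delta_t=U_t+V_t+R_t$, where

$$\begin{aligned}U_t&=\frac1k\sum_j\operatorname{Im}x_j(t),\\ V_t&=\frac1k\sum_j\operatorname{Re}y_j(t-1)\operatorname{Im}x_j(t-1)-\frac1k\sum_j\operatorname{Re}x_j(t)\operatorname{Im}x_j(t).\end{aligned}$$

The main difficulty is that all $P$ remainders depend on the same synapses, and adding their absolute values gives far too large a bound. We show that their variance grows at most linearly in the number of terms.

**Lemma 3.** *For every $\mathcal T\subset\mathbb Z_P$,*

$$\mathbb E\Big(\sum_{t\in\mathcal T}R_t\Big)^2\lesssim|\mathcal T|\,\frac{L\eta^2\epsilon^4}{k}.$$

*Proof.* A dot denotes the derivative along a variation $\dot\theta$ of the active phases. We repeatedly use the Poincaré inequality on the torus, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

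Pointwise bounds below are stated on $\Omega_2$. On $\Omega_1\setminus\Omega_2$ the contraction still holds, and the norms being estimated are at most $N^5$. Off $\Omega_1$ they are at most $N^{CL}$, because $\|B_r\|\le N$. These events therefore contribute $O(N^{-50})$ to the expectations below, which is negligible.

*Step 1: the derivative of $R_t$.* Fix $t$, and write $x=x(t)$, $x'=x(t-1)$ and $y'=y(t-1)$. Define $\delta>0$ by

$$\delta^2=\epsilon^4+k^{-1}\big(\|x\|_4^4+\|x'\|_4^4+\|y'\|_4^4\big).$$

By (7) and Lemma 2, $\mathbb E\delta^2\lesssim\epsilon^4$ and $\delta\lesssim\epsilon\eta$. In this step, $\mathbf O(\delta)$ denotes a vector of norm $\lesssim\delta\sqrt k$. By (9) and Lemma 2, the componentwise squares of $z(t)$ and $z(t-1)$ are $\mathbf O(\delta)$. In particular,

$$v_{t-1}=\mathbf1+\mathrm i\operatorname{Im}x'+\mathbf O(\delta),\qquad \operatorname{Re}v_t=\mathbf1+\mathbf O(\delta).$$

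Let $b_r$ be the gradient of $k\Delta_t$ with respect to $z(r)$, for the inner product $\operatorname{Re}p^*q$. The chain rule gives

$$k\dot\Delta_t=\sum_{r=t-L}^{t-1}\operatorname{Re}p_r^*\dot X_rv_r,\qquad p_r=\frac k{n_r}b_{r+1}.$$

Differentiating the definitions of $\Delta$ and $v$ on $\Omega_2$, we find, for $r<t$ and with $u=B_r^*b_{r+1}$,

$$b_{t,j}=\frac k{n_t}\frac{\mathrm i\operatorname{Re}v_{t,j}}{1+\bar z_j(t)},\qquad b_{r,j}=\frac{\mathrm i}{1+\bar z_j(r)}\operatorname{Re}\Big[\mathrm i\Big(\bar u_j-\frac{u^*v_r}{n_r}\Big)v_{r,j}\Big].$$

For $r=t-1$, equations (7) and (9) give $u=\mathrm iy'+\mathbf O(\epsilon^2)$ and $|u^*v_r|\lesssim k\epsilon^2$. Consequently,

$$p_{t-1}=\mathrm i\mathbf1-\mathrm i\bar x+\mathbf O(\delta),\qquad p_{t-2}=\mathrm i\operatorname{Re}y'+\mathbf O(\delta),\qquad \|p_{t-\ell}\|\lesssim(C\epsilon)^{\ell-1}\sqrt k.$$

On the other hand,

$$k(\dot U_t+\dot V_t)=\operatorname{Re}\big[(\mathrm i\mathbf1-\mathrm i\bar x)^*\dot X_{t-1}\mathbf1+(\mathrm i\mathbf1)^*\dot X_{t-1}(\mathrm i\operatorname{Im}x')+(\mathrm i\operatorname{Re}y')^*\dot X_{t-2}\mathbf1\big].$$

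Subtraction gives an identity valid for all values of the phases,

$$k\dot R_t=\sum\operatorname{Re}p^*\dot X_rq,\qquad r=t-\ell,\tag{13}$$

in which the pairs $(p,q)$ are as follows:

- For $\ell=1$: $(p_r-\mathrm i\mathbf1+\mathrm i\bar x,\ v_r)$, $(-\mathrm i\bar x,\ v_r-\mathbf1)$ and $(\mathrm i\mathbf1,\ v_r-\mathbf1-\mathrm i\operatorname{Im}x')$.
- For $\ell=2$: $(p_r-\mathrm i\operatorname{Re}y',\ v_r)$ and $(\mathrm i\operatorname{Re}y',\ v_r-\mathbf1)$.
- For $3\le\ell\le L$: $(p_r,\ v_r)$.

Each pair is of one of three types:

$$\begin{aligned}&\text{(a)}\quad q=v_r,&&\|p\|\lesssim2^{-\ell}\delta\sqrt k;\\ &\text{(b)}\quad q=v_r-\mathbf1,&&\|p\|\lesssim\epsilon\sqrt k,\quad\|p\|_\infty\lesssim\eta,\quad\ell\le2;\\ &\text{(c)}\quad p=\mathrm i\mathbf1,&&\|q\|\lesssim\delta\sqrt k,\quad\ell=1.\end{aligned}$$

*Step 2: the gradient of one remainder.* We have

$$\dot Z_{ij}=\mathrm ig_{ij}\sum_s(\dot\theta_i^{s+1}-\dot\theta_j^s)\,\xi_i^{s+1}\bar\xi_j^s.\tag{14}$$

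Apply the adjoint form of (6) to each row of the first part, and its reversed form to each column of the second. This gives

$$\|\dot Z\|_F\lesssim\sqrt k\,\|\dot\theta\|,\qquad \|D_{r+1}^*\dot Z^{(r)}D_r\|_F\lesssim\sqrt d\,\|\dot\theta\|.\tag{15}$$

Furthermore,

$$\dot X_r=-\mathrm i\operatorname{diag}(\dot\theta^{r+1})X_r+\mathrm iX_r\operatorname{diag}(\dot\theta^r)+k^{-1}D_{r+1}^*\dot Z^{(r)}D_r.\tag{16}$$

Hence

$$|p^*\dot X_rq|\lesssim\big(\|p\circ X_rq\|+\|(X_r^*p)\circ q\|+\epsilon k^{-1/2}\|p\|\|q\|\big)\|\dot\theta\|.$$

For each type, the bracket is $O(2^{-\ell}\eta\delta\sqrt k)$. Besides $\|X_r\|\lesssim\epsilon$, this uses $\|X_rv_r\|_\infty\lesssim\eta$ for (a), $\|p\|_\infty+\|q\|_\infty\lesssim\eta$ for (b), and $\|y'\|_\infty\lesssim\eta$ for (c). Summing in (13), we obtain

$$\mathbb E\|\nabla R_t\|^2\lesssim\eta^2\epsilon^4/k.\tag{17}$$

*Step 3: averaging over the recent patterns.* Let $\mathbb E_t$ average over the phases of the patterns in $I_t=\{t-L,\dots,t\}$. For $t-L\le r<t$, put $w_r=D_r(v_r-\mathbf1)$. We claim that

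$$\mathbb E\,\big\|\mathbb E_t[w_rw_r^*]\big\|\lesssim\eta^2.\tag{18}$$

By (15), (16) and Lemma 2, $\|\dot X_rv_r\|\lesssim\eta\|\dot\theta\|$. Differentiating (8) and summing a geometric series gives $\|\dot v_r\|+\|\dot w_r\|\lesssim\eta\|\dot\theta\|$. The Poincaré inequality for $\mathbb E_t$, applied to linear functionals of $w_r$, then shows that the conditional covariance matrix has expected norm $O(\eta^2)$.

It remains to bound the conditional mean. Let $\partial$ be the derivative that rotates all patterns in $I_t$ at unit speed. Then

$$0=\mathbb E_t\,\partial w_r=\mathrm i\,\mathbb E_tw_r+\mathbb E_t[D_r\partial v_r].\tag{19}$$

For this variation the first two terms of (16) cancel, and only $s=t-L-1$ and $s=t$ survive in (14). Thus

$$|(\partial X_r\,v_r)_i|\le\frac1k\sum_{s\in\{t-L-1,\,t\}}A_i^{s+1}|\sigma_{is}|,\qquad \sigma_{is}=\sum_jg_{ij}\bar\xi_j^s\xi_j^rv_{r,j}.$$

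The transformation $\xi^\mu\mapsto e^{2\pi\mathrm i\mu/P}\xi^\mu$ preserves the law of the phases and all the matrices $X_{r'}$. It multiplies $\sigma_{is}$ by $e^{2\pi\mathrm i(r-s)/P}\ne1$, so $\mathbb E\sigma_{is}=0$. By (4), $|\dot\sigma_{is}|\lesssim\sqrt{ak}\,\|\dot\theta\|$, and the Poincaré inequality gives $\mathbb E|\sigma_{is}|^2\lesssim ak$.

At most $4ak$ neurons $i\in S_{r+1}$ contribute, so $\mathbb E\|\partial X_r\,v_r\|^2\lesssim a^2$. By contraction, $\mathbb E\|\partial v_r\|^2\lesssim a^2\lesssim\eta^2$. Together with (19), this proves (18).

Now define $N\times N$ matrices

$$G_{t,\ell}=k^{-2}\sum(D_{r+1}p)(D_rq)^*,\qquad G_t=\sum_\ell G_{t,\ell},$$

where the first sum is over the pairs in (13) with the given $\ell$. For any random vectors $f,f'$, the Cauchy–Schwarz inequality, applied row by row, gives

$$\|\mathbb E_t[ff'^*]\|_F^2\le\mathbb E_t\|f\|^2\;\|\mathbb E_t[f'f'^*]\|.$$

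We take $f'=\xi^r+w_r$ for type (a) and $f'=w_r$ for type (b). For type (c) we pass to the adjoint and take $f'=\xi^t$. Using (18), the bound $\delta\lesssim\epsilon\eta$, and $\|\mathbb E_t[\xi^\mu(\xi^\mu)^*]\|\le1$ for $\mu\in I_t$, we find

$$\mathbb E\|\mathbb E_tG_{t,\ell}\|_F^2\lesssim4^{-\ell}\epsilon^2\eta^2/k^3.\tag{20}$$

*Step 4: summation over time.* We treat $R_t-\mathbb E_tR_t$ and $\mathbb E_tR_t$ separately. The first estimate is a torus analogue of the usual variance bound for Skorokhod integrals.

A Fourier mode $e^{\mathrm i\nu\cdot\theta}$ occurs in $R_t-\mathbb E_tR_t$ only if $\nu$ involves a pattern in $I_t$. This happens for at most $(L+1)\|\nu\|^2$ values of $t$. By Parseval's identity and Cauchy–Schwarz,

$$\mathbb E\Big(\sum_{t\in\mathcal T}(R_t-\mathbb E_tR_t)\Big)^2\le(L+1)\sum_{t\in\mathcal T}\mathbb E\|\nabla R_t\|^2.$$

By (17), this is of the required size.

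Complex conjugation of all patterns changes the sign of $R_t$, so $\mathbb ER_t=0$. By the Poincaré inequality, it now suffices to bound $\mathbb E\|\sum_{t\in\mathcal T}\nabla\mathbb E_tR_t\|^2$.

Let $\Lambda$ be the adjoint of the real linear map $\dot\theta\mapsto\dot Z$. By (15), $\|\Lambda\|^2\lesssim k$. By (13) and (16), $\nabla R_t$ agrees with $\Lambda G_t$ on the patterns outside $I_t$. The coefficients of $\Lambda$ at pattern $\mu$ involve only $\xi^{\mu-1},\xi^\mu,\xi^{\mu+1}$. Therefore

$$e_t=\nabla\mathbb E_tR_t-\Lambda\,\mathbb E_tG_t$$

is supported on $I_t$ and its two neighbouring patterns. Each coordinate belongs to at most $L+3$ of these supports, so (17) and (20) give

$$\mathbb E\Big\|\sum_{t\in\mathcal T}e_t\Big\|^2\lesssim L|\mathcal T|\Big(\frac{\eta^2\epsilon^4}k+\frac{\eta^2\epsilon^2}{k^2}\Big)\lesssim|\mathcal T|\frac{L\eta^2\epsilon^4}k.$$

Finally, $\mathbb E_tG_{t,\ell}$ is supported on the block $S_{t-\ell+1}\times S_{t-\ell}$. For fixed $\ell$, each matrix entry lies in at most $2d$ such blocks, by (4). Applying Cauchy–Schwarz to each entry, then (20), and summing over $\ell$, we obtain

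$$\mathbb E\Big\|\Lambda\sum_{t\in\mathcal T}\mathbb E_tG_t\Big\|^2\lesssim k\,d\,|\mathcal T|\frac{\epsilon^2\eta^2}{k^3}=|\mathcal T|\frac{\eta^2\epsilon^4}k.\qquad∎$$

### 2.5 Terms of First and Second Order

From here on, expectations are taken over the supports as well. The rows $\xi_i=(\xi_i^\mu)_\mu$ are then independent and identically distributed. We refer to a pair (neuron, pattern) as a *site*, and to the phase factor of a monomial in the $\xi_i^\mu$ and $\bar\xi_i^\mu$ as its *character*. Monomials with different characters are orthogonal.

**First order.** Put $\omega_{ij}^s=\xi_i^{s+1}\bar\xi_j^s$. Then

$$U_{t+1}=k^{-2}\sum_{i\ne j}g_{ij}\sum_{s\ne t}\operatorname{Im}(\bar\omega_{ij}^t\omega_{ij}^s).$$

The summand is antisymmetric in $t$ and $s$. Whatever advance transition $s$ imposes on transition $t$ is returned as an equal delay when $s$ is replayed. Hence

$$\mathcal U_n:=\sum_{0\le t<n}U_{t+1}=k^{-2}\sum_{i\ne j}g_{ij}f_n(\xi_i,\xi_j),\qquad f_n=\operatorname{Im}\sum_{0\le t<n\le s<P}\bar\omega_{ij}^t\omega_{ij}^s.\tag{21}$$

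In particular, $\mathcal U_P=0$ exactly.

The terms belonging to $(i,j)$ and $(j,i)$ are uncorrelated, because a common character would require $\{t,s\}+2=\{t,s\}$. Since $\sum g_{ij}^2\sim N^2/c$ by (2), for $n\le n'$ we obtain

$$\mathbb E\,\mathcal U_n\mathcal U_{n'}=\frac{a^4n(P-n')}{2k^4}\sum_{i,j}g_{ij}^2=(1+o(1))\frac{\alpha^2}{2c}\,\frac nP\Big(1-\frac{n'}P\Big).\tag{22}$$

**Second order.** We have

$$V_t=\frac1{2k^3}\operatorname{Im}(Y^1_{t-1}+Y^2_{t-1}-Y^3_t),$$

where $Y_t^1,Y_t^2,Y_t^3$ are $k^2\sum_jx_jy_j$, $k^2\sum_jx_j\bar y_j$ and $k^2\sum_jx_j^2$, all evaluated at time $t$. They are the sums, over $j$, over $l,m\ne j$ and over $r,s\ne t$, of the following terms:

$$\begin{aligned}Y^1:&\quad g_{jl}g_{mj}\ (\bar\xi_j^t)^2\xi_j^r\xi_j^s\cdot\xi_l^{t-1}\bar\xi_l^{r-1}\cdot\xi_m^{t+1}\bar\xi_m^{s+1},\\ Y^2:&\quad g_{jl}g_{mj}\ A_j^t\,\xi_j^r\bar\xi_j^s\cdot\xi_l^{t-1}\bar\xi_l^{r-1}\cdot\bar\xi_m^{t+1}\xi_m^{s+1},\\ Y^3:&\quad g_{jl}g_{jm}\ (\bar\xi_j^t)^2\xi_j^r\xi_j^s\cdot\xi_l^{t-1}\bar\xi_l^{r-1}\cdot\xi_m^{t-1}\bar\xi_m^{s-1}.\end{aligned}\tag{23}$$

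Let us sum these over $t\in\mathcal T$, and put $\Gamma=|\mathcal T|a^7N^3P^2/c^2$. We call a term *regular* if $l\ne m$ and the cyclic distances between $t,r,s$ all exceed 4.

We first show that the irregular terms contribute $o(\Gamma)$ to the second moments. In (23), the character determines all six indices up to a bounded number of choices, with two exceptions:

- In $Y^1$ with $l=m$, $r=t+2$ and $s=t-2$, the index $l$ is free. These terms contribute $O(|\mathcal T|N^3)$, which is $o(\Gamma)$ because $a^7P^2\to\infty$.
- In $Y^2$ with $r=s$, the index $j$ is free. The sum $\sum_jA_j^tA_j^r$ has second moment $O(N^2a^4)$. These terms therefore contribute $O(|\mathcal T|PN^4a^8)=O(\Gamma a/\alpha)$.

There are $O(|\mathcal T|(N^2P^2+N^3P))$ other irregular terms. Each involves at least four sites, and so has second moment $O(a^4)$. Their contribution is $o(\Gamma)$ because $a^3N\to\infty$.

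A regular term involves seven sites. In $Y^1$ and $Y^3$, the exponent $-2$ identifies $j$ and $t$, and the other indices and the type can then be read off. The only repetition comes from exchanging $(l,r)$ with $(m,s)$ in $Y^3$.

In $Y^2$, the six phases form three separated pairs. Within these pairs, the pattern index of the unconjugated factor minus that of the conjugated factor equals $1$, $1$ and $-2$. The last pair identifies $t,l,m$, and hence all indices. Complex conjugation would reverse the signs of these differences, or change the exponent $-2$ into $2$. Thus no regular character is the conjugate of another.

By (2), both $\sum g_{jl}^2g_{mj}^2$ and $\sum g_{jl}^2g_{jm}^2$ are asymptotic to $N^3/c^2$. The three regular sums are therefore orthogonal to each other and to all their conjugates, with second moments asymptotic to $\Gamma$, $\Gamma$ and $2\Gamma$. Taking imaginary parts halves these values. Consequently,

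$$\mathbb E\Big(\sum_{t\in\mathcal T}V_t\Big)^2\lesssim|\mathcal T|\frac{\epsilon^4}k,\qquad \mathbb E\Big(\sum_{t=1}^PV_t\Big)^2\sim\frac{a\alpha^3}{2c^2}.\tag{24}$$

We next show that the limits are Gaussian. The criterion used is familiar from the theory of degenerate U-statistics [12,13]. We give the argument because our sums carry weights.

**Lemma 4.** *For fixed $\tau_1,\dots,\tau_n\in[0,1]$, the variables $\mathcal U_{\lfloor\tau_iP\rfloor}/\alpha$ and $\sum_{t=1}^PV_t/\sqrt{a\alpha^3}$ converge jointly to a centred Gaussian vector, whose last coordinate is independent of the others.*

*Proof.* We may discard the irregular terms. Each variable is then a fixed linear combination of sums of the form

$$N^{-b/2}\sum_{i_1,\dots,i_b\ \mathrm{distinct}}w_{i_1\dots i_b}F(\xi_{i_1},\dots,\xi_{i_b}),\qquad b\in\{2,3\},$$

with bounded weights $w$. For $b=2$, the kernel is $F=f_{\lfloor\tau P\rfloor}/(a^2P)$. For $b=3$, it is the imaginary part of a monomial in (23), summed over regular $t,r,s$ and divided by $(a^7P^3)^{1/2}$. These kernels have three properties.

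(i) *$F$ has mean zero in each argument.* Indeed, every term has a nontrivial character at each neuron.

(ii) *For each fixed $p$, the $L^p$ norm of $F$ is bounded.* We use Bonami's inequality [14]. It states that a trigonometric polynomial of bounded total degree in independent uniform phases has $L^p$ norm at most a constant times its $L^2$ norm, where the constant depends only on $p$ and the degree.

Given the supports, the squared $L^2$ norm of an unnormalized kernel is at most a constant times its number of nonzero terms. For $b=2$, this number is at most the square of a $\mathrm{Bin}(P,a^2)$ variable. For $b=3$, it is at most the product of one $\mathrm{Bin}(P,a^3)$ and two $\mathrm{Bin}(P,a^2)$ variables, which count the possible $t$, $r$ and $s$. All these means diverge, so Hölder's inequality proves (ii).

(iii) *As an integral operator between any one argument and the others, $F$ has norm $o(1)$.* Each term is a product of a factor in the chosen argument and a factor in the others. The squared operator norm is at most the product of the norms of the two Gram matrices of these factors. For $b=2$ both Gram matrices are diagonal, and the product is $a^4$.

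For $b=3$, the character at one neuron determines at least two of $t,r,s$, and the characters at two neurons determine all three, in each case up to a bounded number of choices. The product is thus $O(a^2P\cdot a^4)$. Dividing by $a^4P^2$ and $a^7P^3$, respectively, proves (iii).

Now expand a fixed mixed moment, and partition the arguments of the kernels according to equality of their neuron indices. A partition containing a singleton contributes zero by (i). Any other partition containing a block of size at least three contributes $O(N^{-1/2})$ by (ii). Only pairings remain.

Suppose that a pairing has a connected component with more than two kernels. Integrate two adjacent kernels over their common arguments. At least one of them has a further argument, so by (iii) the result has $L^2$ norm $o(1)$. Repeated use of Cauchy–Schwarz shows that the whole integral is $o(1)$.

The pairings in which all components contain exactly two kernels give Wick's formula, up to $O(1/N)$. The covariances converge by (22) and (24), and sums with different $b$ are orthogonal by (i). The method of moments completes the proof. ∎

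### 2.6 Phase over a Cycle

For typical supports, Lemma 3 and (3) give

$$\mathbb E\Big[\Big(\sum_{t=1}^nR_t\Big)^2\ \Big|\ \text{supports}\Big]\lesssim\alpha^2\,L\epsilon^2\,\eta^2=a\alpha^3\,L\eta^2\qquad(n\le P).\tag{25}$$

Under (A) this is $o(\alpha^2)$. By (24), the partial sums of $V_t$ also have second moment $o(\alpha^2)$. Thus (12) shows that $(\varphi(n)-\mathcal U_n)/\alpha\to0$ in probability for every sequence $n\le P$, and that $\gamma/\alpha\to0$ in probability.

Now assume (B). Then $L\eta^2\to0$, so the bound (25) is $o(a\alpha^3)$. Because $\mathcal U_P=0$, it follows that

$$\frac{\gamma-\sum_{t=1}^PV_t}{\sqrt{a\alpha^3}}\to0\quad\text{in probability}.$$

To obtain uniformity in time, decompose each partial sum of $V_t$ or $R_t$ into $O(\ln N)$ dyadic intervals, as in the Rademacher–Menshov inequality. By Lemma 3 and (24), on the event that the supports are typical, the maximal partial sum has second moment $O(\alpha^2\epsilon^2\ln^2N)=o(\alpha^2)$.

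Finally, for typical supports, $k^2(\mathcal U_{n'}-\mathcal U_n)$ has $O((n'-n)k^2d)$ nonzero terms, and each character occurs a bounded number of times. Bonami's inequality bounds the conditional fourth moment of $(\mathcal U_{n'}-\mathcal U_n)/\alpha$ by $C((n'-n)/P)^2$. By Kolmogorov's criterion, the linear interpolation of $\mathcal U_n/\alpha$ is tight in $C[0,1]$.

Combining these estimates with (22), (24) and Lemma 4, we arrive at the main result.

**Theorem 2.** *Let $\mathcal B$ be a standard Brownian bridge on $[0,1]$.*

*(i) Under (A),*

$$\frac{\sqrt{2c}}{\alpha}\,\varphi(\lfloor\tau P\rfloor)\ \Longrightarrow\ \mathcal B(\tau)$$

*in the sense of finite-dimensional distributions, and $\gamma/\alpha\to0$ in probability.*

*(ii) Under (A) and (B), this convergence in distribution holds in the uniform norm. Jointly with it,*

$$c\,\sqrt{\frac2{a\alpha^3}}\;\gamma\ \Longrightarrow\ \mathcal N(0,1),$$

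*and the limit is independent of $\mathcal B$.*

As an illustration, let $c=1$ and $a=N^{-\kappa}$ with $0<\kappa\le1/4$. Three scales of the load then appear:

- At $\alpha$ of order 1, the phase already wanders by a finite angle. Halfway through the cycle, its limiting standard deviation is $\alpha/\sqrt8$.
- At $\alpha$ of order $a^{-1/3}$, the slip becomes of order one. Well below this load, the cycle closes in the limit.
- Up to a constant multiple of $1/(a|\ln a|)$, every firing set is still correct.

## 3. Several Sequences Stored Simultaneously

The cancellation in (21) requires that every stored transition be replayed. This suggests a different behavior when the network stores more than one sequence.

Let $K\ge2$ be fixed and divide $P$. We arrange the patterns $0,\dots,P-1$ into $K$ cycles, each consisting of $P/K$ consecutive labels. In (1), $\mu+1$ now means the successor of $\mu$ within its own cycle.

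We read all shifts and distances in Sec. 2 in the same way, regarding different cycles as infinitely distant. The estimates there use the order of the patterns only through these shifts, except for the transformation in Step 3 of Lemma 3. We replace it by $\xi^\mu\mapsto e^{2\pi\mathrm iK\mu/P}\xi^\mu$. This multiplies every term of $Z$ by the same factor, and so preserves all $X_r$. It still changes the phase of $\sigma_{is}$, because $r$ and $s$ are distinct members of one cycle.

Theorem 1 therefore holds for each cycle, with period $P/K$ and a slip $\gamma_b$ $(1\le b\le K)$. Applying Lemma 3 and (24) with $\mathcal T$ equal to cycle $b$, we find

$$\frac{\gamma_b-(\mathcal U_{bP/K}-\mathcal U_{(b-1)P/K})}{\alpha}\to0\quad\text{in probability}.$$

The slips are thus asymptotically the increments of a single Brownian bridge. In their sum the first-order terms cancel exactly, and the argument of Sec. 2.6 applies with $\mathcal T$ equal to the set of all patterns. This proves the following.

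**Theorem 3.** *Under (A), the vector $\sqrt{2c}\,(\gamma_1,\dots,\gamma_K)/\alpha$ converges in distribution to a centred Gaussian vector with covariance*

$$\frac{\delta_{bb'}}K-\frac1{K^2}.$$

*Under (A) and (B), $c\sqrt{2/(a\alpha^3)}\,\sum_b\gamma_b$ converges, jointly with this vector, to an independent standard normal variable.*

In particular, two sequences stored in the same network slip by asymptotically opposite angles, each with limiting variance $\alpha^2/(8c)$. One runs fast by the amount that the other runs slow.

## 4. Dilution

In this section we cut synapses at random, as was done for the autoassociative network in [3]. For $i\ne j$, let $g_{ij}=c_{ij}/c$, where the $c_{ij}$ are Bernoulli variables with fixed mean $c$, independent of the patterns. For asymmetric dilution they are all independent. For symmetric dilution they are independent apart from the constraint $c_{ij}=c_{ji}$.

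In either case, Hoeffding's inequality gives the condition on the row sums in (2) with probability tending to one. For fixed real unit vectors $p,q$, it also bounds the tail of $p^T(g-\mathbb Eg)q$ by $2e^{-c^2u^2/2}$. A union bound over two $1/4$-nets of size $9^N$ gives $\|g-\mathbb Eg\|=O(\sqrt N)$. Since $\mathbb Eg=\mathbf1\mathbf1^T-I$, all of (2) holds with probability tending to one, with $C_0$ depending only on $c$.

Our theorems hold along every deterministic sequence of matrices satisfying (2). Conditioning on $g$, we conclude that Theorems 1–3 hold for both kinds of dilution. Cutting multiplies the amplitude of the bridge by $c^{-1/2}$ and, under (B), the standard deviation of the limiting single-cycle slip by $c^{-1}$. The two kinds of dilution give the same limit laws. This contrasts with the frequency shift in [8], which distinguishes between them.

## 5. Conclusion

We have followed the sparse oscillator sequence generator over an entire cycle, starting from a stored pattern. Under condition (A), we have proved the following:

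- With high probability, the correct neurons fire forever, and the state becomes periodic up to a common phase factor.
- Over one cycle, the finite-dimensional distributions of the global phase are asymptotically those of a Brownian bridge of amplitude $\alpha/\sqrt{2c}$. Lowering the activity does not reduce this wandering.
- When a fixed number $K\ge2$ of equally long cycles is stored, each slips by an angle of order $\alpha$, and these angles cancel to leading order.

Under the additional condition (B), we have also determined what remains after the cancellation:

- A single cycle slips by an asymptotically Gaussian angle of variance $a\alpha^3/(2c^2)$, independent of the bridge.

Two ranges are not covered. We have not obtained the law of the single-cycle slip when (A) holds but (B) fails. Also, our proofs do not apply when $a$ and $\alpha$ are both fixed as $N\to\infty$. There, a positive fraction of the neurons is expected to cross the threshold incorrectly, and the reduction to a smooth contraction is lost. The identity $\mathcal U_P=0$ still holds in that regime, and it would be interesting to know how much of the bridge survives.
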